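# One-Layer Softmax–Linear Pooling of $N$ Points in Dimension $p$ Becomes Universal at Width $\Theta(N+p\sqrt N)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A global aggregation network must summarize its input set in one pooled feature. A common choice is the dot-product of a softmax branch and a linear branch, also known as attention pooling with learned queries. For one-layer branches and inputs of $N\ge2$ points in $\mathbb R^p$, counting dimensions shows that at least $N$ queries are needed to retain the input, while existing injectivity theory shows that $2Np+1$ are enough. We prove that the optimal number is $\Theta(N+p\sqrt N)$, with absolute constants. Almost every choice of at least $25N+60p\sqrt N$ queries is injective on all multisets of $N$ points, and hence represents every continuous permutation-invariant function on a compact domain. With fewer than $\max\{N/2,\ p\lfloor\sqrt{N/2}\rfloor\}$ queries, an explicit function cannot be approximated arbitrarily well, even if the queries are trained for it. The lower bound comes from squaring an exponential sum. The upper bound uses Ax's method in functional transcendence, together with valuations, to limit every other source of collisions. It follows that lossless dot-product aggregation needs fewer nonlinear units and dense weights than lossless one-layer sum pooling, by a factor of order $\min\{p,\sqrt N\}$.

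## 1 Introduction

Point clouds and other unordered inputs call for networks whose output does not depend on the order of the elements. Global aggregation methods such as PointNet (Qi et al. 2017) and Deep Sets (Zaheer et al. 2017) achieve this by pooling once over the whole set. No later layer can recover what the pooling discards, so the size of a lossless pooling layer is a basic measure of such a method.

Fei et al. (2022) proposed DuMLP-Pin, which pools by taking the dot-product of two branches, and found it competitive with far fewer parameters than other methods. Their decomposition theorem allows arbitrary equivariant maps as branches, so it does not say how wide an actual layer must be. They also examine the one-layer block
$$\alpha_1(XW_1)^T\alpha_2(XW_2),\qquad X\in\mathbb R^{N\times p}. \tag{1}$$
Without activations, (1) depends only on $X^TX$. They argue that a single nonlinear activation removes this defect, and most of their models use a set-wise softmax in one branch and no final activation in the other.

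This leaves two questions. At what width does one softmax make (1) lossless? Does the linear branch then give a provable saving over sum pooling?

Each softmax column, or *query*, returns $p$ numbers, and the input has $Np$ degrees of freedom. One might therefore expect that a small multiple of $N+p$ queries is enough. We show that this is false and determine the correct order. The paper makes three contributions, all for one-layer branches.

- We prove that universal approximation requires $\Omega(N+p\sqrt N)$ queries. The term $p\sqrt N$ is already needed for the function $\sum_i e^{\|x_i\|^2/2}$.
- We prove that almost every choice of $O(N+p\sqrt N)$ queries is injective, even on weighted inputs and on the whole of $\mathbb R^p$. This is the main part of the work.
- We deduce that the saving over one-layer sum pooling, in nonlinear units and dense weights, has order exactly $\min\{p,\sqrt N\}$.

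Complete proofs are in the technical appendix.

## 2 Related Work

### Sum Pooling

Wagstaff et al. (2022) showed that sum pooling of $N$ scalars needs $N$ latent coordinates for universal approximation. Syed, Nambiar, and Siegel (2026) give lower bounds for vector inputs. In the other direction, the finite witness theorem of Amir et al. (2023), which builds on Dym and Gortler (2022), shows that $2Np+1$ generic neurons with an analytic non-polynomial activation are injective.

Applied to (1), that theorem gives $2Np+1$ queries, which is the best earlier bound we know. It credits each query with a single equation. Our problem is to find how much the other $p-1$ outputs of a query contribute.

### Attention Pooling

Pooling against learned queries appears in multiple instance learning (Ilse, Tomczak, and Welling 2018), Set Transformer (Lee et al. 2019), and Perceiver (Jaegle et al. 2021). Marcotte and Bruna (2026) use softmax barycenters to separate sequences in their study of deep attention networks. Bhattamishra et al. (2026) consider the reverse of our problem, in which inputs are chosen and the attention weights are unknown.

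### Exponential Sums

Our proofs borrow three ideas from outside machine learning. The first is that the square of a function is singular at all its zeros, which also explains the quartic exceptions to the theorem of Alexander and Hirschowitz (1995). The second is the method of differentials of Ax (1971), in the form given by Rosenlicht (1976). The third is the use of valuations to study subvarieties of a torus and singular hypersurfaces (Bieri and Groves 1984; Dickenstein, Feichtner, and Sturmfels 2007). We combine the last two into a quantitative statement for arbitrary exponents, Lemma 2.

## 3 Softmax–Linear Aggregation

We first formulate the problem and state the main theorem. We then explain its two halves.

### Problem Formulation

Let $X\in\mathbb R^{N\times p}$ have rows $x_1,\dots,x_N$, with repetitions allowed. Let $W\in\mathbb R^{p\times s}$ have columns $w_1,\dots,w_s$.

**Definition 1 (Softmax–linear block).** The block of width $s$ is
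$$S_W(X)=\operatorname{softmax}(XW)^TX\in\mathbb R^{s\times p},$$
where the softmax is taken over the $N$ elements.

This is (1) with $W_2=I$. Any other affine second branch produces a function of $S_W(X)$, and a bias in the first branch cancels in the softmax. The $j$-th row of the output is
$$\nabla\log Z_X(w_j),\qquad\text{where } Z_X(w)=\sum_i e^{\langle w,x_i\rangle}. \tag{2}$$
For a finitely supported probability measure $\mu$, we define $S_W(\mu)$ by the same formula with $Z_\mu(w)=\int e^{\langle w,x\rangle}d\mu(x)$.

**Definition 2 (Injective width).** Let $s_{\rm inj}(N,p)$ be the least $s$ for which some $S_W$ is injective on multisets of $N$ points in $\mathbb R^p$.

**Definition 3 (Universal width).** Let $s_{\rm uni}(N,p)$ be the least $s$ for which the functions $\rho\circ S_W$, with $W\in\mathbb R^{p\times s}$ and $\rho$ continuous, are uniformly dense in the continuous permutation-invariant functions on $[0,1]^{N\times p}$.

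In Definition 3, the queries may depend on the target function and on the accuracy.

### Optimal Width

**Theorem 1.** *Let $N\ge2$ and $p\ge1$.*

*(a) There are a continuous permutation-invariant function $f$ on $[0,1]^{N\times p}$ and a number $\delta=\delta(N,p)>0$ with the following property. If*
$$s<\max\{N/2,\ p\lfloor\sqrt{N/2}\rfloor\},$$
*then $\sup_X|f(X)-\rho(S_W(X))|\ge\delta$ for every $W\in\mathbb R^{p\times s}$ and every function $\rho$.*

*(b) If $s\ge25N+60p\sqrt N$, then for Lebesgue-almost every $W\in\mathbb R^{p\times s}$ the map $S_W$ is injective on probability measures on $\mathbb R^p$ with at most $N$ atoms. For such $W$, every continuous permutation-invariant function on $[0,1]^{N\times p}$ equals $\rho\circ S_W$ for some continuous $\rho$.*

*In particular, $s_{\rm uni}(N,p)$ and $s_{\rm inj}(N,p)$ are both $\Theta(N+p\sqrt N)$, uniformly in $N$ and $p$.*

### Collisions from Squares

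Suppose that $s<tp$. The $s$ numbers $Z_P(w_j)$ cannot determine a set $P$ of $t$ points, so some nonzero difference $Z_P-Z_Q$ vanishes at every query. Products of exponential sums correspond to sumsets, counted with multiplicity. Hence
$$(Z_P-Z_Q)^2=\big(Z_{P+P}+Z_{Q+Q}\big)-2Z_{P+Q}.$$
The left side vanishes together with its gradient at every query. By (2), the two multisets of $2t^2$ points on the right have the same pooled feature. This accounts for the term $p\sqrt N$.

### Injectivity through Critical Points

Two measures $\mu,\nu$ have the same pooled feature exactly when every query is a critical point of $Z_\mu/(Z_\mu+Z_\nu)$. We therefore study functions
$$R=\frac AM,\qquad A(w)=\sum_{i=1}^na_ie^{\langle w,z_i\rangle},\qquad M(w)=\sum_{i=1}^nm_ie^{\langle w,z_i\rangle}, \tag{3}$$
where $z_i\in\mathbb R^p$, $a_i\in\mathbb R$ and $m_i>0$. The $z_i$ need not be distinct.

**Theorem 2.** *Let $n\ge2$ and $\lfloor s/3\rfloor>4n+14p\sqrt n$. For almost every $W\in\mathbb R^{p\times s}$, no nonconstant function of the form (3) has all of $w_1,\dots,w_s$ as critical points.*

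If the critical set has codimension $c$, then passing through $s$ general queries requires $cs$ parameters. The function $R$ has about $np$ parameters and $c$ can equal $1$, so this count alone gives only $s=O(np)$.

We show that a small codimension forces many additive relations among the exponents $z_i$. Apart from one part that can be eliminated, the data of $R$ are then described by $O(c(n+p\sqrt n))$ parameters. The factor $c$ cancels, which gives the theorem.

### Nonlinear Activation Function

Among the activations identity, ReLU and set-wise softmax, the block (1) can be injective for $N\ge3$ only if exactly one branch uses softmax.

If both branches use softmax, the output is unchanged when all points are translated by the same vector. If neither does, both branches are affine on some small ball. There the output depends only on the first and second moments. Scaled copies of $\{0,4,5\}$ and $\{1,2,6\}$ on a line in that ball, completed by common points, then collide.

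### Further Discussion

**Relation to Set Transformer and Perceiver.** Consider one cross-attention layer with learned seeds and affine key and value maps, applied directly to the input elements. Each pair of a seed and a head computes an affine function of one row of the form (2). Theorem 1(a) therefore bounds the number of seeds times the number of heads from below. Theorem 1(b) applies to a single head with invertible key and value maps.

**Relation to Deep Sets.** The function $\sum_ie^{\|x_i\|^2/2}$ needs only one latent coordinate in Deep Sets. The proof of Theorem 1(a) shows that a softmax–linear block needs at least $p\lfloor\sqrt{N/2}\rfloor$ queries to approximate it arbitrarily well. The advantage described in the next section thus concerns retaining the whole input, and does not hold for each individual target.

## 4 Computational Complexity Analysis

A continuous injective encoder needs at least $Np$ outputs, by invariance of domain. One-layer sum pooling spends one nonlinear unit and $p$ weights on each output. The softmax–linear block obtains $p$ outputs from the same resources. Table 1 compares the sizes needed for injectivity.

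| Encoder | Nonlinear units | Dense weights | Output size |
|---|---|---|---|
| One-layer sum pooling (Amir et al. 2023) | $\Theta(Np)$ | $\Theta(Np^2)$ | $\Theta(Np)$ |
| $S_W$, by the finite witness theorem | $O(Np)$ | $O(Np^2)$ | $O(Np^2)$ |
| $S_W$, by Theorem 1 | $\Theta(N+p\sqrt N)$ | $\Theta(Np+p^2\sqrt N)$ | $\Theta(Np+p^2\sqrt N)$ |

*Table 1: Sizes of injective one-layer encoders for $N$ points in $\mathbb R^p$.*

The saving in units and weights has order $Np/(N+p\sqrt N)$, that is, $\min\{p,\sqrt N\}$. The output of $S_W$ can have the optimal order $Np$ exactly when $p=O(\sqrt N)$. We have not optimized the constants, and for small $N$ or $p$ the bound $2Np+1$ is smaller than ours.

## 5 Conclusion

One softmax branch and one linear branch make a one-layer dot-product block lossless and universal at width $\Theta(N+p\sqrt N)$. This gives a precise form of the parameter efficiency observed for DuMLP-Pin, and shows that it is limited by additive structure in the input. The results concern exact real arithmetic and do not control the conditioning of the decoder. The lower bound does not cover deeper branches, and the sharp constants remain open.

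## References

- Alexander, J.; Hirschowitz, A. 1995. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
- Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Ax, J. 1971. On Schanuel's conjectures. *Ann. of Math.* 93.
- Bhattamishra, S.; Shah, K.; Hahn, M.; Kanade, V. 2026. Provably learning attention with queries. arXiv:2601.16873.
- Bieri, R.; Groves, J. 1984. The geometry of the set of characters induced by valuations. *J. Reine Angew. Math.* 347.
- Chirka, E. 1989. *Complex Analytic Sets*. Kluwer.
- Dickenstein, A.; Feichtner, E.; Sturmfels, B. 2007. Tropical discriminants. *J. Amer. Math. Soc.* 20.
- Dym, N.; Gortler, S. 2022. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
- Fei, J.; Zhu, Z.; Liu, W.; Deng, Z.; Li, M.; Deng, H.; Zhang, S. 2022. DuMLP-Pin: A dual-MLP-dot-product permutation-invariant network for set feature extraction. *AAAI*; arXiv:2203.04007.
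- Hobby, C.; Rice, J. 1965. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16.
- Ilse, M.; Tomczak, J.; Welling, M. 2018. Attention-based deep multiple instance learning. *ICML*.
- Jaegle, A.; et al. 2021. Perceiver: General perception with iterative attention. *ICML*.
- Lee, J.; et al. 2019. Set Transformer: A framework for attention-based permutation-invariant neural networks. *ICML*.
- Marcotte, S.; Bruna, J. 2026. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- Qi, C.; Su, H.; Mo, K.; Guibas, L. 2017. PointNet: Deep learning on point sets for 3D classification and segmentation. *CVPR*.
- Rosenlicht, M. 1976. On Liouville's theory of elementary functions. *Pacific J. Math.* 65.
- Syed, A.; Nambiar, A.; Siegel, J. 2026. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- Wagstaff, E.; Fuchs, F.; Engelcke, M.; Osborne, M.; Posner, I. 2022. Universal approximation of functions on sets. *JMLR* 23.
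- Zaheer, M.; et al. 2017. Deep Sets. *NeurIPS*.

## Appendix A: Theoretical Analysis

The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^p$, and $\nabla$ is the gradient in $w$. We use the standard dimension theory of complex analytic sets (Chirka 1989). In particular, imposing one holomorphic equation that holds at a point lowers the local dimension there by at most one. Also, the regular points of an irreducible analytic set form a connected dense manifold.

### A.1 The Lower Bound

**Proof of Theorem 1(a).** We give one target function for each of the two bounds. The theorem uses the target that belongs to the larger bound.

***The case $s<tp$, where $t=\lfloor\sqrt{N/2}\rfloor$.*** Take $f(X)=\sum_ie^{\|x_i\|^2/2}$. If $g$ is a standard Gaussian vector in $\mathbb R^p$, then $f(X)=\mathbb E\,Z_X(g)$.

Fix $t$ disjoint closed balls of radius $\varepsilon$ in $(0,\frac12)^p$, with centers $v_1,\dots,v_t$. For $\xi=(\xi_1,\dots,\xi_t)$ in the unit sphere of $(\mathbb R^p)^t$, put
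$$P_\xi=\{v_i+\varepsilon\xi_i:1\le i\le t\},\qquad F_\xi=Z_{P_\xi}-Z_{P_{-\xi}}.$$
We have $P_\xi\ne P_{-\xi}$, and distinct exponentials are linearly independent. Thus $F_\xi\not\equiv0$.

Let $X_\xi$ be the multiset union of $P_\xi+P_\xi$ and $P_{-\xi}+P_{-\xi}$. Let $Y_\xi$ consist of two copies of $P_\xi+P_{-\xi}$. Each sumset is taken over ordered pairs and has $t^2$ elements. Add $N-2t^2$ copies of the origin to both multisets. Both then have $N$ points in $[0,1]^p$, and
$$Z_{X_\xi}-Z_{Y_\xi}=F_\xi^2.$$
Therefore $f(X_\xi)-f(Y_\xi)=\mathbb E\,F_\xi(g)^2>0$. This difference is continuous in $\xi$, so it has a positive minimum $2\delta$ on the sphere.

For any $W$, the map $\xi\mapsto(F_\xi(w_j))_{j\le s}$ is continuous and odd. Since $s\le tp-1$, it has a zero by the Borsuk–Ulam theorem. At this $\xi$, the functions $Z_{X_\xi}$ and $Z_{Y_\xi}$ have equal values and gradients at every query. Hence $S_W(X_\xi)=S_W(Y_\xi)$, and every decoder errs by at least $\delta$ on one of the two inputs.

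***The case $s<N/2$.*** Following Wagstaff et al. (2022), let $f$ be the alternating sum of the first coordinates of the points, sorted in increasing order.

Let $k$ be the largest even integer below $N$, so that $k\ge2s$. On inputs whose points have the form $(\tau,0,\dots,0)$, the output $S_W$ is a function of the sum of the vectors
$$\varphi(\tau)=(e^{\tau w_{j,1}},\ \tau e^{\tau w_{j,1}})_{j\le s}\in\mathbb R^{2s}.$$
The Hobby–Rice theorem states that any $k$ integrable functions on $[0,1]$ are orthogonal to a common $\pm1$-valued step function with at most $k$ jumps. Apply it to the coordinates of $\varphi'$. We obtain $0=\tau_0\le\dots\le\tau_{k+1}=1$ with
$$\sum_{i=0}^k(-1)^i\big(\varphi(\tau_{i+1})-\varphi(\tau_i)\big)=0.$$
Consequently the multisets
$$\{0,\tau_2,\tau_2,\dots,\tau_k,\tau_k\}\quad\text{and}\quad\{\tau_1,\tau_1,\dots,\tau_{k-1},\tau_{k-1},1\}$$
have the same sum of $\varphi$. Each has $k+1$ points. If $N=k+2$, append $1$ to both. The pooled features agree and the values of $f$ differ by $1$, so $\delta=\frac12$ works. ∎

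### A.2 General Queries

By an *exponential polynomial* on $\mathbb C^d\times\mathbb C^p$ we mean a finite sum $\sum_kP_ke^{Q_k}$ with $P_k,Q_k\in\mathbb Q[\theta,w]$.

Let each of $Y_1,\dots,Y_s\subset\mathbb C^d\times\mathbb C^p$ be the common zero set of finitely many exponential polynomials. Write $Y_j(\theta)\subset\mathbb C^p$ for the fiber over $\theta$. We call $W$ *general* if, for every $d$, every such family and every $\theta\in\mathbb C^d$,
$$w_j\in Y_j(\theta)\text{ for all }j\quad\Longrightarrow\quad\sum_j\operatorname{codim}_{w_j}Y_j(\theta)\le d. \tag{4}$$
A set $Y_j$ may be the whole space, so (4) also applies to any subset of the queries.

**Lemma 1.** *Almost every $W\in\mathbb R^{p\times s}$ is general.*

**Proof.** There are countably many families, so it suffices to treat one. Let $Y$ be the analytic set of pairs $(\theta,W)\in\mathbb C^d\times\mathbb C^{p\times s}$ with $w_j\in Y_j(\theta)$ for all $j$. Fixing $\theta$ imposes $d$ equations, so
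$$\dim_{(\theta,W)}Y\le d+sp-\sum_j\operatorname{codim}_{w_j}Y_j(\theta).$$
A pair that violates (4) therefore lies on an irreducible component of $Y$ of dimension less than $sp$.

The union of these components is a countable union of complex manifolds on which the projection to $W$ has constant rank. Its image is thus covered by countably many complex submanifolds of dimension less than $sp$. Near each of its real points, such a submanifold lies in the zero set of a nonzero holomorphic function. That function restricts to a nonzero real-analytic function of real $W$, whose zero set has measure zero. ∎

We say that a finite list of complex numbers has *cost at most $d$* if all its entries are values of polynomials with rational coefficients at one tuple $\theta$ of at most $d$ complex numbers. Suppose that sets $Y_j\ni w_j$ are defined by exponential polynomials in $w$ and in a common list of cost at most $d$. For general $W$, (4) then bounds the sum of their local codimensions by $d$.

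### A.3 Singular Sets of Exponential Sums

Fix $z_1,\dots,z_n\in\mathbb C^p$ and let $\Lambda$ be their span over $\mathbb Q$. Spans, dimensions and independence inside $\Lambda$ always refer to $\mathbb Q$.

A subspace $B\subset\Lambda$ partitions $\{1,\dots,n\}$ into *pieces*, where $i$ and $i'$ lie in the same piece if $z_i-z_{i'}\in B$. Each piece $\alpha$ determines a vector $z_\alpha\in\Lambda/B$. Let $\pi(B)$ be the number of pieces, and define
$$\Phi(B)=\pi(B)+\dim(\Lambda/B).$$
Then $0\le\Phi(B)\le2n$.

**Lemma 2.** *Let $h(w)=\sum_iu_ie^{\langle w,z_i\rangle}$ with $u_i\in\mathbb C$. Suppose that $h$ and $\nabla h$ vanish on a connected complex submanifold $\Sigma\subset\mathbb C^p$ of codimension $c$. Fix a subspace $B\subset\Lambda$, and write $h_\alpha=\sum_{i\in\alpha}u_ie^{\langle w,z_i\rangle}$ for each piece $\alpha$.*

*Then there is a complex subspace $U\subset\mathbb C^p$ of dimension at most $c$ such that, with $B^+=B+(\Lambda\cap U)$,*
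$$\dim\operatorname{span}\{z_\alpha:\ h_\alpha|_\Sigma\not\equiv0\}\ \le\ 2\big(\Phi(B)-\Phi(B^+)\big).$$

**Proof.** By the identity theorem, we may shrink $\Sigma$ to a coordinate ball. Let $K$ be the fraction field of its ring of holomorphic functions, and let $\partial_1,\dots,\partial_{p-c}$ be the coordinate derivations. If $\Sigma$ is a point, then $K=\mathbb C$.

Let $\Omega=\Omega_{K/\mathbb C}$ be the $K$-vector space of algebraic Kähler differentials. We use two facts about it.

1. The differentials of a family of elements of $K$ span a space whose dimension is the transcendence degree of that family over $\mathbb C$.
2. (Ax 1971; Rosenlicht 1976.) Suppose that $\kappa_1,\dots,\kappa_m\in\mathbb C$ are independent over $\mathbb Q$, that $g_l\in K^\times$ and $g\in K$, and that $\sum_l\kappa_l\,dg_l/g_l=dg$. Then every $g_l$ is algebraic over $\mathbb C$, and hence constant.

Define
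$$E=\{v\in\mathbb C^p:\langle w,v\rangle\text{ is constant on }\Sigma\},\qquad e=\dim_{\mathbb C}E,\qquad\Lambda_0=\Lambda\cap E.$$
For $\beta\in\Lambda$, let $y^\beta\in K$ be the restriction of $\exp\langle w,\beta\rangle$ to $\Sigma$, and put
$$\eta(\beta)=\frac{dy^\beta}{y^\beta}-d\langle w,\beta\rangle\in\Omega.$$
The map $\eta$ is $\mathbb Q$-linear and vanishes on $\Lambda_0$. Let $\beta_1,\dots,\beta_q$ be a basis of $\Lambda$ modulo $\Lambda_0$.

***Step 1: The forms $\eta(\beta_k)$ are independent over $K$.*** This step is Ax's argument. Each coordinate derivation $\partial$ acts on $\Omega$ by the Lie derivative
$$g\,dg'\mapsto(\partial g)\,dg'+g\,d(\partial g').$$
It sends $\eta(\beta)$ to $d(\partial y^\beta/y^\beta-\partial\langle w,\beta\rangle)=0$.

Suppose that $\sum_kg_k\eta(\beta_k)=0$ is a shortest nontrivial relation, scaled so that one coefficient is $1$. Applying a Lie derivative gives a shorter relation, so all $\partial g_k$ vanish. Thus $g_k\in\mathbb C$.

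Write $g_k=\sum_lr_{kl}\kappa_l$, with $r_{kl}\in\mathbb Q$ and the $\kappa_l$ independent over $\mathbb Q$. Put $\beta'_l=\sum_kr_{kl}\beta_k$, so that $\sum_l\kappa_l\eta(\beta_l')=0$. By Fact 2, every $y^{\beta_l'}$ is constant, so $\beta_l'\in\Lambda_0$. Hence all $r_{kl}$ vanish, a contradiction.

***Step 2: Rational linear relations.*** Since $h$ and $\nabla h$ vanish on $\Sigma$,
$$\sum_iu_iy^{z_i}\eta(z_i)=d(h|_\Sigma)-\langle(\nabla h)|_\Sigma,dw\rangle=0.$$
Expand the $\eta(z_i)$ in the independent forms $\eta(\beta_k)$. For every $\mathbb Q$-linear map $\ell:\Lambda\to\mathbb Q$ that vanishes on $\Lambda_0$, we obtain
$$\sum_i\ell(z_i)\,u_i\,y^{z_i}=0. \tag{5}$$

***Step 3: Transcendence degree.*** Let $L=\mathbb C(y^\beta:\beta\in\Lambda)$. Let $V\subset\Omega$ be spanned by the differentials of the $p$ coordinates of $w$ and of all $y^\beta$. By Fact 1 and the definition of $E$,
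$$\dim_KV\le p-e+\operatorname{trdeg}(L/\mathbb C).$$
The $K$-linear map $dg\mapsto(\partial_1g,\dots,\partial_{p-c}g)$ sends $V$ onto $K^{p-c}$, since $\Sigma$ is a submanifold. Its kernel on $V$ contains the $q$ independent forms of Step 1. Hence $\dim_KV\ge p-c+q$, and
$$\operatorname{trdeg}(L/\mathbb C)\ge q-(c-e).$$

Put $B'=B+\Lambda_0$ and $L_0=\mathbb C(y^\beta:\beta\in B')$. Since $\operatorname{trdeg}(L_0/\mathbb C)\le\dim(B'/\Lambda_0)$, we get
$$r:=\operatorname{trdeg}(L/L_0)\ \ge\ \dim(\Lambda/B')-(c-e). \tag{6}$$

***Step 4: Construction of $U$.*** Choose a transcendence basis $y^{\gamma_1},\dots,y^{\gamma_r}$ of $L$ over $L_0$. Assign to its elements real values that are independent over $\mathbb Q$. This defines a monomial valuation on $L_0(y^{\gamma_1},\dots,y^{\gamma_r})$ that is trivial on $L_0^\times$. Since $L$ is algebraic over this field, the valuation extends to a valuation $\operatorname{val}:L^\times\to\mathbb R$.

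The map $\omega(\beta)=\operatorname{val}(y^\beta)$ is $\mathbb Q$-linear, vanishes on $B'$, and has rank at least $r$ over $\mathbb Q$. By (6),
$$\dim(\ker\omega/B')\le c-e.$$
Let $U$ be the complex span of $E$ and a basis of $\ker\omega$ modulo $B'$. Then $\dim_{\mathbb C}U\le c$ and $B'\subset\ker\omega\subset B^+$.

***Step 5: Counting pieces.*** Call a piece *crowded* if it is congruent modulo $B^+$ to another piece. There are at most $2(\pi(B)-\pi(B^+))$ crowded pieces. The uncrowded pieces have pairwise distinct values $\omega(z_\alpha)$, because $\ker\omega\subset B^+$.

Let $\ell:\Lambda\to\mathbb Q$ be linear and vanish on $B^+$ and on the crowded pieces. Then (5) becomes
$$\sum_{\alpha\text{ uncrowded}}\ell(z_\alpha)\,h_\alpha|_\Sigma=0.$$
For $i\in\alpha$, we have $h_\alpha|_\Sigma\in y^{z_i}L_0$. A nonzero term of this sum therefore has valuation $\omega(z_\alpha)$. A nonempty sum of nonzero elements with distinct valuations cannot vanish, so every term is zero.

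This holds for every such $\ell$. Hence each piece with $h_\alpha|_\Sigma\not\equiv0$ lies in the span of $B^+/B$ and the crowded pieces. That span has dimension at most
$$\dim(B^+/B)+2\big(\pi(B)-\pi(B^+)\big)\le2\big(\Phi(B)-\Phi(B^+)\big).\qquad∎$$

### A.4 The Structure of a Collision

In this subsection, $W$ is general and $R=A/M$ is a nonconstant function of the form (3), with $n\ge2$, for which every query is critical.

For a nonempty set $I\subset\{1,\dots,n\}$, let $A_I$ and $M_I$ be the partial sums over $I$, and put $R_I=A_I/M_I$. The *data of $I$* are the entries of $(a_i,m_i,z_i)_{i\in I}$. Since $M_I(w_j)>0$, each $R_I$ is holomorphic near every query.

Let
$$\mathcal C=\{w\in\mathbb C^p:M\nabla A-A\nabla M=0\},\qquad c_j=\operatorname{codim}_{w_j}\mathcal C.$$
Near each query, $\mathcal C$ is the complex critical set of $R$. Since $R$ is nonconstant, $c_j\ge1$.

Call a nonempty set of indices *small* if it has at most $\sqrt n$ elements. The data of two small sets $\alpha,\alpha'$ have cost at most $2\sqrt n(p+2)\le6p\sqrt n$. Applying (4) to the zero set of $A_\alpha M_{\alpha'}-A_{\alpha'}M_\alpha$ gives
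$$R_\alpha\not\equiv R_{\alpha'}\quad\Longrightarrow\quad\#\{j:R_\alpha(w_j)=R_{\alpha'}(w_j)\}\le6p\sqrt n. \tag{7}$$

**Lemma 3.** *Let $c\ge1$ be an integer, and let $J$ be a set of at least $12p\sqrt n$ query indices with $c_j\le c$ for $j\in J$. Then there is a set $I\subset\{1,\dots,n\}$ whose data have cost at most*
$$d(c)=(c+2)n+(4c+6)p\sqrt n$$
*and for which one of the following holds.*

*(i) $I=\{1,\dots,n\}$.*

*(ii) The complement $I^c$ is nonempty, and some small set $\alpha\subset I$ satisfies $R_{I^c}\equiv R_\alpha$ and $R_\alpha(w_j)=R(w_j)$ for all $j\in J$.*

**Proof.** ***Step 1: A subspace of low cost.*** Start with $B=0$. As long as some complex subspace $U$ of dimension at most $c$ satisfies
$$\Phi(B)-\Phi\big(B+(\Lambda\cap U)\big)>\sqrt n/2,$$
replace $B$ by $B+(\Lambda\cap U)$. Since $0\le\Phi\le2n$, the process stops after at most $4\sqrt n$ replacements.

Each subspace $U$ that was used is spanned by $c$ vectors, which take $cp$ numbers to specify. The final $B$ has a basis of at most $n$ vectors, each lying in one of these subspaces. Each basis vector takes $c$ further numbers. Hence this basis has cost at most
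$$4cp\sqrt n+cn. \tag{8}$$
From now on, pieces are taken with respect to this $B$.

***Step 2: Live pieces have small span.*** Call a piece $\alpha$ *live at $j$* if $R_\alpha(w_j)\ne R(w_j)$.

Fix $j\in J$ and a ball around $w_j$ on which $M\ne0$. In this ball, choose an irreducible component of $\mathcal C$ through $w_j$ of codimension $c_j$, and let $\Sigma$ be its regular locus. The function $R$ is constant on the connected manifold $\Sigma$. Its value there is $R(w_j)$, since $w_j$ lies in the closure of $\Sigma$.

Thus $h=A-R(w_j)M$ vanishes on $\Sigma$ together with its gradient. If $\alpha$ is live at $j$, then $h_\alpha(w_j)\ne0$, so $h_\alpha|_\Sigma\not\equiv0$. Lemma 2 and the stopping rule give
$$\dim\operatorname{span}\{z_\alpha:\alpha\text{ is live at }j\}\le\sqrt n\qquad(j\in J). \tag{9}$$

***Step 3: Removing pieces with different ratios.*** Choose a maximal family of pairs of small pieces $(\alpha_1,\alpha_1'),\dots,(\alpha_g,\alpha_g')$ such that $R_{\alpha_k}\not\equiv R_{\alpha_k'}$ for every $k$ and all $2g$ pieces are independent in $\Lambda/B$.

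By (9), for each $j\in J$ at least $g-\sqrt n$ of these pairs contain no live piece. The two ratios of such a pair agree at $w_j$. Counting these agreements with (7), we find
$$|J|(g-\sqrt n)\le6gp\sqrt n\le g|J|/2.$$
Therefore $g\le2\sqrt n$.

At most $\sqrt n$ pieces are not small. Let $B_1$ be spanned by $B$, the exponents of those pieces, and the exponents of the chosen pairs. Then
$$\dim(B_1/B)\le5\sqrt n.$$
All pieces outside $B_1$ are small. By maximality, any two of them that are independent modulo $B_1$ have the same ratio.

***Step 4: The two alternatives.*** If $\dim(\Lambda/B_1)\le\sqrt n$, take $I=\{1,\dots,n\}$.

Otherwise $\dim(\Lambda/B_1)>\sqrt n>1$. If two pieces outside $B_1$ are dependent modulo $B_1$, then some third piece is independent of each of them. Hence all pieces outside $B_1$ have the same ratio. Choose one of them, $\alpha$, and put
$$I=\alpha\cup\{i:z_i\in B_1\}.$$
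Then $I^c$ is a nonempty union of pieces with ratio $R_\alpha$, so $R_{I^c}\equiv R_\alpha$. The pieces outside $B_1$ span more than $\sqrt n$ dimensions. By (9), for each $j\in J$ one of them is not live at $j$, so $R_\alpha(w_j)=R(w_j)$. This gives (ii).

In both cases, the exponents indexed by $I$ are rational combinations of the basis of $B$ and at most $6\sqrt n$ further vectors. These vectors cost at most $6p\sqrt n$, and the coefficients $a_i,m_i$ cost at most $2n$. Adding (8) gives $d(c)$. ∎

### A.5 The Upper Bound

**Proof of Theorem 2.** By Lemma 1, we may assume that $W$ is general. Suppose that a nonconstant $R$ has every query as a critical point, and use the notation of Section A.4.

Put $\sigma=\lfloor s/3\rfloor$ and relabel the queries so that $c_1\le\dots\le c_s$. For every integer $c\ge1$,
$$d(c)\le\max\{1,c-1\}\,(4n+14p\sqrt n)<\max\{1,c-1\}\,\sigma. \tag{10}$$

Apply Lemma 3 twice: first with $J=\{1,\dots,2\sigma\}$ and $c=c_{2\sigma}$, and then with $J=\{1,\dots,\sigma\}$ and $c=c_\sigma$.

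Alternative (i) is impossible in either application. In that case $\mathcal C$ would be defined by data of cost at most $d(c)$, while it has codimension at least $c$ at each of $w_{2\sigma+1},\dots,w_{3\sigma}$. This contradicts (4) and (10).

Both applications therefore give alternative (ii). Their two small sets have ratios that agree at $w_1,\dots,w_\sigma$. Since $\sigma>6p\sqrt n$, these ratios are identical by (7). Call the common ratio $R_0$. The first application gives
$$R_0(w_j)=R(w_j)\qquad(j\le2\sigma). \tag{11}$$

Now let $c=c_\sigma$, and let $I$ come from the second application. Both $R_I$ and $R_0$ are defined by the data of $I$, and
$$R=\kappa R_I+(1-\kappa)R_0,\qquad\kappa=M_I/M.$$
Fix $j$ with $\sigma<j\le2\sigma$, so that $c_j\ge c$. Since $\kappa(w_j)>0$, equation (11) gives $R_I(w_j)=R_0(w_j)$. At points near $w_j$ where $R_I=R_0$, we have
$$\nabla R=\kappa\nabla R_I+(1-\kappa)\nabla R_0. \tag{12}$$
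We use (12) to construct a set $Y_j\ni w_j$, defined by the data of $I$, of local codimension at least $\max\{1,c-1\}$. In the equations below, denominators are understood to be cleared. This does not change the sets near $w_j$.

***Case 1: $\nabla R_0(w_j)=0$.*** By (12), also $\nabla R_I(w_j)=0$. Take
$$Y_j=\{R_I=R_0,\ \nabla R_I=0,\ \nabla R_0=0\}.$$
Near $w_j$, this set lies in $\mathcal C$. Its codimension is therefore at least $c_j\ge c$.

***Case 2: some coordinate $\partial_lR_0(w_j)$ of $\nabla R_0(w_j)$ is nonzero.*** Take
$$Y_j=\{R_I=R_0,\ \nabla R_I\wedge\nabla R_0=0\}.$$
This set contains $w_j$ by (12). On $Y_j$ near $w_j$, the vector $\nabla R$ is a multiple of $\nabla R_0$, so it vanishes as soon as $\partial_lR=0$. One further equation thus cuts $Y_j$ down to a subset of $\mathcal C$ that contains $w_j$. Hence
$$\operatorname{codim}_{w_j}Y_j\ge c_j-1\ge c-1.$$
Moreover $R_I\not\equiv R_0$, since otherwise $R\equiv R_0$ and $\nabla R_0(w_j)=0$. So the codimension is also at least $1$.

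Apply (4) to the $\sigma$ sets $Y_j$ with $\sigma<j\le2\sigma$. We obtain $\sigma\max\{1,c-1\}\le d(c)$, which contradicts (10). ∎

**Proof of Theorem 1(b).** Put $n=2N$. If $s\ge25N+60p\sqrt N$ and $N\ge2$, then
$$\lfloor s/3\rfloor\ge\frac{s-2}{3}\ge8N+20p\sqrt N>4n+14p\sqrt n,$$
because $14\sqrt2<20$. Take any $W$ that satisfies the conclusion of Theorem 2.

Let $\mu$ and $\nu$ be probability measures with at most $N$ atoms, and suppose that $S_W(\mu)=S_W(\nu)$. After splitting atoms if necessary, $R=Z_\mu/(Z_\mu+Z_\nu)$ has the form (3) with $2N$ terms. Its gradient
$$\nabla R=R(1-R)\big(\nabla\log Z_\mu-\nabla\log Z_\nu\big)$$
vanishes at every query, so $R$ is constant. Since $R(0)=\frac12$, we get $Z_\mu=Z_\nu$. Linear independence of exponentials gives $\mu=\nu$.

A multiset of $N$ points is determined by its empirical measure, so $S_W$ is injective on such multisets. It therefore induces a continuous injection of the compact space $[0,1]^{N\times p}$ modulo row permutations into $\mathbb R^{s\times p}$. This injection is a homeomorphism onto its closed image. Every continuous permutation-invariant function thus factors through a continuous function on that image, which extends to $\mathbb R^{s\times p}$ by the Tietze theorem.

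The last argument applies to any injective $S_W$, so $s_{\rm uni}\le s_{\rm inj}$. Together with part (a), this gives
$$\max\{N/2,\ p\lfloor\sqrt{N/2}\rfloor\}\le s_{\rm uni}(N,p)\le s_{\rm inj}(N,p)\le\lceil25N+60p\sqrt N\rceil.\qquad∎$$
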